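# Reachability in Simple Neural Networks beyond Piecewise Linear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sälzer and Lange proved that reachability is NP-complete for neural networks with piecewise linear activations. For ReLU it stays hard with one hidden layer and one output, and it also stays hard with parameters from $\{-c,0,d\}$. We impose all these restrictions together and let the activation vary. NP-hardness holds for every continuous non-affine activation. Membership in NP extends to piecewise quadratic activations, for any fixed number of outputs. Every other semialgebraic activation makes the problem $\exists\mathbb R$-complete with two outputs, and even with one unless it is piecewise cubic. One hidden layer and one output also suffice for $\exists\mathbb R$-hardness with sigmoid, tanh, GELU and other common smooth activations.

**Keywords:** neural network verification, computational complexity, existential theory of the reals

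## 1. Introduction

A neural network (NN) that is used in a safety-critical system should come with guarantees about its behaviour. Many such guarantees amount to a negative answer to the reachability problem Reach: given an NN and linear specifications of its inputs and outputs, is some specified input mapped to a specified output?

Katz et al. [1] stated that Reach is NP-complete for ReLU networks. Sälzer and Lange [2] repaired the proof and extended membership in NP to all piecewise linear (PWL) activations. They also showed that hardness survives two kinds of restriction, with specifications that only bound single variables. The first allows one hidden layer and one output. The second allows only the weights and biases $-c$, $0$ and $d$, for fixed rationals $c,d>0$; this construction has eight layers and a growing number of outputs.

Later work went in two directions. One keeps ReLU and restricts the input set [3], the input dimension [4] or the width [5]. The other changes the activation. Closest to this article is the work of Wurm [6], who proved NP-hardness for a wide class of non-linear activations, $\exists\mathbb R$-completeness for non-linear polynomials, and $\exists\mathbb R$-hardness for the exponential and several sigmoidal functions. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals [7]. These results are stated for networks and specifications of unrestricted form. Isac et al. [8] related sigmoid networks to Tarski's exponential function problem. Bournez et al. [9] proved a promise version NP-complete for deep, narrow networks with smooth activations.

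We ask what happens for the simplest networks of [2] when the activation changes. The general results do not answer this, and their dividing line turns out to move. With one hidden layer and one output, gadgets can neither be composed nor be checked separately: the whole instance must be expressed by a single sum. For non-affine semialgebraic activations we obtain the following picture.

| Activation | One hidden layer, one output | One hidden layer, fixed $k\ge2$ outputs | Unboundedly many outputs, or two hidden layers |
|---|---|---|---|
| piecewise linear | NP-complete | NP-complete | NP-complete |
| piecewise quadratic | NP-complete | NP-complete | $\exists\mathbb R$-complete |
| piecewise cubic | NP-hard, see Section 4.4 | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| all others | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

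All lower bounds in the table hold with weights from $\{-c,0,d\}$, zero biases and specifications that only bound single variables.

Section 3 treats the NP-complete cases. The upper bound contains that of [2] and covers activations such as hard-swish and squared ReLU. It replaces linear programming by an algorithm of Grigoriev and Pasechnik [10]. The lower bound combines the two restrictions of [2] and holds for every continuous non-affine activation. It uses smoothing and finite differences, as Leshno et al. [11] did for universal approximation.

Section 4 shows where membership in NP ends, unless $\mathrm{NP}=\exists\mathbb R$. Its main construction only needs an interval on which the activation has a continuous non-zero fifth derivative. We borrow from Miltzow and Schmiermann [12] the idea of working at a scale where a Taylor polynomial dominates. The required scale is doubly exponentially small, and our instances have no separate constraints to enforce it. Instead we add penalties of orders two and five to a term of order four, so that the sum has the correct sign at all scales.

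The results have two limitations. For cubic pieces and one output our bounds do not match. Also, in the first two columns of the last row, the proof uses one strict output inequality if the activation has non-polynomial pieces and all of them lie in a bounded interval. All other lower bounds use the non-strict specifications of [2]. We return to both points in Section 5.

## 2. Preliminaries

An NN is a layered graph in which every non-input node computes $f(b+\sum_j w_jy_j)$ from the outputs $y_j$ of the previous layer. The *weights* $w_j$ and the *bias* $b$ are rational, and $f$ is the node's *activation*. Output nodes use the identity. In a *$\sigma$-network* all hidden nodes use the function $\sigma:\mathbb R\to\mathbb R$.

A *specification* is a conjunction of rational linear inequalities. It is *simple* if each inequality mentions one variable, and *closed* if none is strict. The definition in [2] has closed specifications only. Strict inequalities are discussed in its last section, and they arise when a safety property such as $N(x)\ge0$ is negated. A *box* is a product of compact intervals with rational endpoints.

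Reach asks, given $(N,\varphi_{\rm in},\varphi_{\rm out})$, whether some real $x$ satisfies $\varphi_{\rm in}(x)$ and $\varphi_{\rm out}(N(x))$. We write $\mathrm{Reach}(\sigma)$ for its restriction to $\sigma$-networks, and $\mathrm{Reach}_k(\sigma)$ if there is, in addition, one hidden layer and at most $k$ outputs.

Fix rationals $c,d>0$. An instance is *plain* if its specifications are simple, its weights lie in $\{-c,0,d\}$ and its biases are zero. Constants may depend on $\sigma$, $c$ and $d$.

An activation is *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with integer coefficients. We also require it to be continuous from at least one side at every point, as the PWL functions of [2] are. Finitely many algebraic *breakpoints* cut such a function into analytic *pieces* [13]. If all pieces are polynomials, then their coefficients are algebraic, and $\deg\sigma$ denotes their largest degree. Otherwise $\deg\sigma=\infty$.

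**Theorem 2.1.** *Let $\sigma$ be semialgebraic and $k\ge1$. Then $\mathrm{Reach}_k(\sigma)$ is*

1. *in P if $\sigma$ is affine,*
2. *NP-complete if $\sigma$ is not affine and $\deg\sigma\le2$,*
3. *$\exists\mathbb R$-complete if $4\le\deg\sigma\le\infty$, or if $\deg\sigma=3$ and $k\ge2$.*

*The lower bounds hold for plain instances.*

We complete the proof at the end of Section 4.2.

## 3. Reach is NP-complete up to degree two

### 3.1. Membership in NP

The certificate in [2] names the active piece of each node, after which a linear program remains. With quadratic pieces, some quadratic equations remain as well, and all solutions may be irrational. We therefore also guess which inequalities are tight and use the following result.

**Fact 3.1** ([10, Theorem 1.2]). *Fix an integer polynomial $\Phi$ in $k$ variables. Given integer polynomials $Q_1,\dots,Q_k$ of degree at most two, one can compute in polynomial time real univariate representations of points meeting every connected component of the real zero set of $\Phi(Q_1,\dots,Q_k)$.*

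Such a representation gives the coordinates of a point as rational functions of one real algebraic number. The next lemma extends Vavasis' theorem that quadratic programming is in NP [14]. The passage to tight inequalities is a standard device [15, Chapter 13].

**Lemma 3.2.** *Fix $k$ and a real number field $\mathbb K$. Solvability over $\mathbb R$ of systems with coefficients in $\mathbb K$, consisting of at most $k$ quadratic equations and any number of strict or non-strict linear inequalities, is in NP.*

*Proof.* Take new variables $\varepsilon,u$, replace each strict inequality $\ell>0$ by $\ell\ge\varepsilon$, and add $\varepsilon\ge0$ and $\varepsilon u=1$. The system now has the form $\ell_1,\dots,\ell_r\ge0$, $Q_1=\dots=Q_{k+1}=0$. For $I\subseteq\{1,\dots,r\}$, let $V_I$ be the common zero set of all $Q_j$ and the $\ell_i$ with $i\in I$.

Suppose there is a solution, and choose one whose set $I$ of tight inequalities is maximal. Let $W$ be its connected component in $V_I$. The points of $W$ with $\ell_i>0$ for all $i\notin I$ form a non-empty open subset of $W$. This subset is also closed, since a limit point is a solution and has no further tight inequality by maximality. So $W$ consists of solutions. It therefore suffices to guess $I$ and test one point from each component of $V_I$.

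Let $\mathbb K=\mathbb Q(\alpha)$, where $\alpha$ has the integer minimal polynomial $\chi$ of degree $e$. Gaussian elimination parametrises the solutions of the guessed linear equations as $x_0+Bz$; we reject if there are none. After clearing denominators, write $Q_j(x_0+Bz)=\sum_{s<e}\alpha^sQ_{js}(z)$ with integer polynomials $Q_{js}$ of degree at most two. Fact 3.1 applies to the equation
$$\chi(a)^2+\sum_j\Big(\sum_{s<e}a^sQ_{js}(z)\Big)^2=0$$
in $(a,z)$. The coordinate $a$ is constant on each component of its solution set, and the components with $a=\alpha$ correspond to those of $V_I$.

We accept if some computed point has $a=\alpha$ and satisfies $\ell_i(x_0+Bz)\ge0$ for all $i$. These are sign tests for univariate polynomials at a real algebraic number, which take polynomial time [15]. ∎

**Theorem 3.3.** *Fix $k$ and a real number field $\mathbb K$. Consider NN whose activations have degree at most two and are given by data from $\mathbb K$, and in which at most $k$ nodes have a non-zero weight from a node with an activation of degree two. For these NN, Reach is in NP. In particular, $\mathrm{Reach}_k(\sigma)$ is in NP if $\deg\sigma\le2$.*

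*Proof.* Introduce a variable $z_v$ for every input node and for the argument of the activation at every other node $v$. For each hidden node, guess the piece or breakpoint containing $z_v$. This is a linear condition, and under it the output of $v$ is a polynomial $f_v(z_v)$ of degree at most two. For input nodes let $f_v$ be the identity.

All but $k$ of the equations $z_v=b_v+\sum_uw_{uv}f_u(z_u)$ are linear, and so are the specifications. Lemma 3.2 applies. ∎

The case $k=0$ is the membership theorem of [2].

### 3.2. NP-hardness

We first describe expressions that can be turned into plain instances. Write $\lambda=c/d=p/q$ with positive integers $p,q$, and put $g=pd=qc$.

**Definition 3.4.** A *$\sigma$-sum* is an expression $\sum_ja_j\,\sigma(b_j+w_j\cdot x)$ with $b_j\in\mathbb Q$, $w_j\in\{-\lambda,0,1\}^n$ and integers $a_j$ written in unary.

**Lemma 3.5.** *Let $F_1,\dots,F_m$ be $\sigma$-sums and $X$ a product of closed rational intervals, possibly unbounded. In polynomial time one can construct a $\sigma$-network with one hidden layer, weights in $\{-c,0,d\}$ and zero biases, together with a closed simple input specification, whose set of outputs is $\{g\cdot(F_1(x),\dots,F_m(x)):x\in X\}$. If $X$ is a box, the specification describes a box.*

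*Proof.* Use inputs ranging over $X/d$. Following [2], we supply constants through further inputs: for each term there is one that the specification fixes to $b_j/d$. A hidden node with weight $d$ on this input and weights $dw_j$ on the original ones computes $\sigma(b_j+w_j\cdot x)$.

If $a_j>0$, connect $pa_j$ copies of this node to the relevant output with weight $d$. If $a_j<0$, connect $q|a_j|$ copies with weight $-c$. All other weights are zero. ∎

Our gadgets are built from two difference operators with *step* $u$:
$$\Delta_uf(t)=f(t+u)-f(t),\qquad \Gamma_uf(t)=pf(t+u)-(p+q)f(t)+qf(t-\lambda u).$$
Put $\mu=(p+q\lambda^2)/2$.

**Lemma 3.6.** *Let $T=\Delta_{u_1}\cdots\Delta_{u_l}\Gamma_{v_1}\cdots\Gamma_{v_s}$ and $\omega=\sum|u_i|+(1+\lambda)\sum|v_j|$. If $f$ is $C^{l+2s}$ on $[b-\omega,b+\omega]$, then for some $\tau$ in this interval*
$$Tf(b)=\mu^s\prod_iu_i\prod_jv_j^2\cdot f^{(l+2s)}(\tau).$$

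*Proof.* For $\Delta_u$ this is the mean value theorem. For $\Gamma_u$, Taylor's theorem and $p=q\lambda$ give $\Gamma_uf(b)=\frac{u^2}2\big(pf''(\tau_1)+q\lambda^2f''(\tau_2)\big)$. By the intermediate value theorem this equals $\mu u^2f''(\tau)$. The operators commute with differentiation, so we can remove them one at a time. ∎

Suppose $b$ is rational, each step is a rational constant or a sum of variables, and no variable occurs twice in the steps. Then $T\sigma(b)$ is a $\sigma$-sum.

Call $\sigma$ *locally non-affine* if, on some compact interval $J$, it is bounded, has finitely many discontinuities and does not agree almost everywhere with an affine function. Every continuous non-affine function has this property. So does every non-affine semialgebraic activation, because it has a non-affine piece or two different adjacent affine pieces.

**Lemma 3.7.** *Let $\sigma$ be locally non-affine and $\varepsilon>0$. There are rationals $h,\kappa>0$ and a $\sigma$-sum $\mathit{mult}(x,y)$ such that*
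$$|\mathit{mult}(h\xi,h\eta)-\kappa\xi\eta|\le\varepsilon\kappa\qquad\text{for all }\xi,\eta\in[0,1].$$

*Proof.* The second distributional derivative of $\sigma$ does not vanish on the interior of $J$. Hence there is a smooth $\phi$, compactly supported in this interior, with $\int\sigma\phi''=1$. The function $f(t)=\int\sigma(t+u)\phi(u)\,du$ is smooth near $0$ and has $f''(0)=1$.

Choose a rational $h>0$ such that $\operatorname{supp}\phi+[-2h,2h]$ lies in the interior of $J$ and $|f''-1|\le\varepsilon/2$ on $[-2h,2h]$. By Lemma 3.6, $|\Delta_x\Delta_yf(0)-xy|\le\varepsilon h^2/2$ on $[0,h]^2$.

The Riemann sums $\sum_j\frac1M\phi(j/M)\,\sigma(t+j/M)$ converge to $f(t)$ uniformly on $[0,2h]$. Indeed, $\sigma$ is uniformly continuous on $J$ outside the $\delta$-neighbourhoods of its discontinuities, and these neighbourhoods contribute $O(\delta+1/M)$ for every $t$. Fix a large $M$ and round the coefficients to rationals, obtaining $\tilde f$ with $|\tilde f-f|\le\varepsilon h^2/8$ on $[0,2h]$. Then $|\Delta_x\Delta_y\tilde f(0)-xy|\le\varepsilon h^2$.

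Let $A$ be a common denominator of the coefficients. Put $\mathit{mult}(x,y)=A\,\Delta_x\Delta_y\tilde f(0)$ and $\kappa=Ah^2$. ∎

This gadget is a fixed finite object, so a reduction can use it without evaluating $\sigma$. We absorb its error by reducing from a problem with a gap.

**Theorem 3.8.** *For every locally non-affine $\sigma$, $\mathrm{Reach}_1(\sigma)$ is NP-hard on plain instances with an input box and a closed output specification.*

*Proof.* There is a rational $\gamma>0$ for which the following is NP-hard [16]: given a loopless multigraph with $m\ge1$ edges and a number $t$, distinguish whether its maximum cut has size at least $t$ or at most $t-\gamma m$.

Apply Lemma 3.7 with $\varepsilon=\gamma/10$ and let
$$F(x)=\sum_{\text{edges }ij}\big(\mathit{mult}(x_i,h)+\mathit{mult}(x_j,h)-2\,\mathit{mult}(x_i,x_j)\big).$$
For $\xi\in[0,1]^n$, the value $F(h\xi)/\kappa$ is within $0.4\gamma m$ of $\sum_{ij}(\xi_i+\xi_j-2\xi_i\xi_j)$. This polynomial is multilinear, so its maximum is attained at a vertex of the cube and is the size of a maximum cut.

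Thus $F\ge\kappa(t-\gamma m/2)$ is solvable on $[0,h]^n$ in the first case and unsolvable in the second. Apply Lemma 3.5. ∎

## 4. Simple networks are ∃ℝ-hard beyond degree two

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[\frac12,2]^n$ [17]. Replace $xx=1$ by $x=1$, substitute $x=(1+3\xi)/2$ and clear denominators. We obtain a system
$$\pi_1(\xi)=\dots=\pi_m(\xi)=0,\qquad\xi\in[0,1]^n,\tag{1}$$
of multilinear polynomials of degree at most two, each with boundedly many terms and bounded integer coefficients. All our $\exists\mathbb R$-hardness proofs start from (1). We assume $n\ge2$ and put $R=\sum_j\pi_j^2$.

### 4.1. Activations with a polynomial piece

On a polynomial piece, differences compute monomials exactly.

**Lemma 4.1.** *Let $\sigma$ be a polynomial of degree $D\ge2$ on an open interval. There is $\kappa>0$ such that the following holds for all sufficiently small rational $h>0$. Given an integer polynomial $S$ with unary coefficients, of total degree at most $D$ and degree at most two in each variable, one can compute in polynomial time a $\sigma$-sum $F_S$ with $F_S(h\xi)=\kappa h^DS(\xi)$ on the unit cube.*

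*Proof.* Let $b$ be a rational point of the interval. Given a monomial, take $\Delta_{x_i}$ for each variable with exponent one and $\Gamma_{x_i}$ for each of the $s$ variables with exponent two. Add factors $\Delta_h$ until the total order is $D$, and call the product $T$. By Lemma 3.6, at $x=h\xi$ the value $T\sigma(b)$ is the monomial in $\xi$ multiplied by $\mu^s\sigma^{(D)}(b)h^D$.

Choose a positive integer $A$ with $A\mu^{-s}\in\mathbb Z$ for all $0\le s\le D/2$. Multiply each $T\sigma(b)$ by $A\mu^{-s}$, by the sign of $\sigma^{(D)}(b)$ and by the coefficient of its monomial. The sum of these terms is $F_S$, with $\kappa=A|\sigma^{(D)}(b)|$. ∎

**Theorem 4.2.** *Let $\sigma$ be a polynomial of degree $D$ on an open interval. If $D\ge4$, then $\mathrm{Reach}_1(\sigma)$ is $\exists\mathbb R$-hard. If $D=3$, then $\mathrm{Reach}_2(\sigma)$ is $\exists\mathbb R$-hard. Both statements hold for plain instances with an input box and a closed output specification.*

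*Proof.* For $D\ge4$, ask whether $F_R$ has a zero in $[0,h]^n$ and apply Lemma 3.5.

For $D=3$, use variables $\xi\in[0,1]^{2n}$ and $Y\in[0,1]^{2n\times2n}$. Obtain the affine function $\hat\pi_l$ from $\pi_l$ by replacing each product $\xi_i\xi_j$ with $Y_{ij}$. Lemma 4.1 applies to
$$S_1=\sum_i\xi_i^2-n,\qquad S_2=n^2+\sum_{i,j}\big(Y_{ij}^2-2Y_{ij}\xi_i\xi_j\big)+\sum_l\hat\pi_l^2.$$
Where $S_1=0$, we have $\sum_{i,j}\xi_i^2\xi_j^2=n^2$ and hence $S_2=\sum_{i,j}(Y_{ij}-\xi_i\xi_j)^2+\sum_l\hat\pi_l^2$. So a common zero of $S_1$ and $S_2$ gives a solution of (1). Conversely, a solution extends to a common zero by $\xi_{n+i}=\sqrt{1-\xi_i^2}$ and $Y_{ij}=\xi_i\xi_j$. Apply Lemma 3.5 to $F_{S_1}$ and $F_{S_2}$. ∎

### 4.2. Activations with a smooth piece

We now assume only the following.

> **(H)** On some open interval, $\sigma$ is $C^5$ and $\sigma^{(5)}$ is not identically zero.

Our gadgets will no longer be exact, so we first replace (1) by a strict inequality. We need a special case of the bound of Jeronimo et al. [18, Theorem 1]. Consider an integer polynomial of degree at most four in $n\ge2$ variables, with coefficients of absolute value at most $H$, where $H\ge6n$. Its minimum on $[0,1]^n$ is either zero or has absolute value at least $(16H4^n)^{-n8^n}$. The use of repeated squaring inside one inequality follows Schaefer and Štefankovič [19].

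**Lemma 4.3.** *From (1) one can compute in polynomial time a number $M$ and an integer polynomial $P$ of degree at most four, with $M$ and all coefficients in unary, such that the following holds. If (1) is unsolvable, then $P\ge0$ on the unit cube. Otherwise $P\le-\theta$ at some point of the cube, where $\theta=16^{-2^M}$.*

*Proof.* By the bound above, we can compute a polynomially bounded $M\ge1$ such that $R\ge2^{-2^M}$ on $[0,1]^n$ if (1) is unsolvable. Let
$$P=R(\xi)+\sum_{i=0}^{M-1}(4y_{i+1}-y_i^2)^2-y_M^2.$$
A solution of (1), together with $y_i=4^{1-2^i}$, gives $P\le-\theta$.

Conversely, let $P<0$ at a point of the cube. Then $R(\xi)<y_M^2$, and $4y_{i+1}<y_i^2+y_M$ for all $i$. If $y_{i+1}\ge y_M$, it follows that $3y_{i+1}<y_i^2\le y_i$, and so $y_i\ge y_M$. By downward induction, $y_{i+1}<y_i^2/3$ for all $i$. Hence $R(\xi)<y_M^2\le3^{-2^M}$, and (1) is solvable. ∎

Rename the variables of $P$ as $\xi_1,\dots,\xi_n$, put $\xi_0=1$ and write
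$$P(\xi)=\sum_{\iota\in\{0,\dots,n\}^4}a_\iota\,\xi_{\iota_1}\xi_{\iota_2}\xi_{\iota_3}\xi_{\iota_4},\qquad L=\sum_\iota|a_\iota|\ge1,$$
using one tuple $\iota$ for each monomial.

On an interval where $\sigma^{(5)}$ has no zero, the lower derivatives have finitely many zeros by Rolle's theorem. So there are rationals $b$ and $\delta>0$ and an integer $C\ge1$ such that $|\sigma'|,\dots,|\sigma^{(5)}|$ and $\mu|\sigma''|$ all take values in $[1/C,C]$ on $[b-\delta,b+\delta]$. Let $e_l$ be the sign of $\sigma^{(l)}(b)$, and put $\gamma=|\sigma^{(4)}(b)|$ and $h_0=\delta/(5+\lambda)$.

**Definition 4.4.** For $1\le l\le5$, we use the gadgets
$$\mathit{sq}(u)=e_2\,\Gamma_u\sigma(b),\qquad\mathit{prod}_l(u_1,\dots,u_l)=e_l\,\Delta_{u_1}\cdots\Delta_{u_l}\sigma(b).$$

**Lemma 4.5.** *For arguments of absolute value at most $h_0$:*

1. *$u^2/C\le\mathit{sq}(u)\le Cu^2$;*
2. *if all $u_i\ge0$, then $\frac1C\prod u_i\le\mathit{prod}_l(u_1,\dots,u_l)\le C\prod u_i$;*
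3. *if all $u_i\in[0,r]$, then $|\mathit{prod}_4(u_1,\dots,u_4)-\gamma\prod u_i|\le4Cr^5$.*

*Proof.* Apply Lemma 3.6. For the last item, use $|\sigma^{(4)}(\tau)-\sigma^{(4)}(b)|\le C|\tau-b|\le4Cr$. ∎

**Definition 4.6.** Put $E=4CL$ and $K=64CE$. Let $h$ be a rational of polynomial size with $0<h\le\min\{h_0/2,\,1/(3K)\}$. The box $X$ has the variables
$$x_{ij}\in[0,h]\quad(0\le i\le n,\ 1\le j\le5),\qquad z_i\in[0,h]\quad(1\le i\le n),\qquad v\in[-h,0].$$
With $z_0=0$ and $u_{ij}=x_{ij}+z_i+v$, let
$$F=\sum_{i,j}\mathit{sq}(u_{ij})+\sum_\iota a_\iota\,\mathit{prod}_4(x_{\iota_11},x_{\iota_22},x_{\iota_33},x_{\iota_44})+K\,\mathit{prod}_5(x_{01},\dots,x_{05}).$$

No variable occurs twice in one gadget, so $F$ is a $\sigma$-sum of polynomial size. Think of $s=-v$ as a scale. The first sum pushes the five copies $x_{ij}$ towards a common value $s\xi_i\in[0,s]$. The second is then close to $\gamma s^4P(\xi)$. The last term outweighs the error in this approximation, yet it is negligible compared with $s^4$ as $s$ tends to zero.

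**Lemma 4.7.** *If (1) is unsolvable, then $F\ge0$ on $X$. If (1) is solvable, then $F\le-s_*^5$ at some point of $X$, where $s_*=\theta h/(2C^2)$.*

*Proof.* All gadget arguments have absolute value at most $2h\le h_0$, so Lemma 4.5 applies.

Suppose (1) is unsolvable and take any point of $X$. Put
$$s=-v,\qquad\rho=\max_{i,j}|u_{ij}|,\qquad r=s+\rho,\qquad\hat x_i=\max\{0,s-z_i\}.$$
Then $r\le3h\le1/K$, $\hat x_0=s$ and $\hat x_i\in[0,s]$. Since $x_{ij}=s-z_i+u_{ij}$ is non-negative, we have $|x_{ij}-\hat x_i|\le\rho$. In particular, all $x_{ij}$ and $\hat x_i$ lie in $[0,r]$.

The sum $\sum_\iota a_\iota\hat x_{\iota_1}\cdots\hat x_{\iota_4}$ is zero if $s=0$, and equals $s^4P(\hat x/s)\ge0$ otherwise. Replacing the four factors of a product by the corresponding $x_{ij}$ changes it by at most $4\rho r^3$. By Lemma 4.5(3) and $\gamma\le C$, the second sum in $F$ is therefore at least $-E\rho r^3-Er^5$. Moreover,
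$$E\rho r^3\le\frac{\rho^2}{2C}+\frac{CE^2r^6}{2}\le\frac{\rho^2}{2C}+Er^5,$$
because $CEr\le1$. The first sum in $F$ is at least $\rho^2/C$. Together,
$$F\ge\frac{\rho^2}{2C}+\frac KC\prod_{j=1}^5x_{0j}-2Er^5.$$
The first two terms are non-negative, and one of them is at least $2Er^5$:

- If $\rho\ge r/4$, the first is at least $r^2/(32C)\ge2Er^5$, because $64CEr^3=Kr^3\le1$.
- If $\rho<r/4$, then $x_{0j}\ge s-\rho=r-2\rho\ge r/2$. So the second is at least $Kr^5/(32C)=2Er^5$.

Hence $F\ge0$.

Now suppose (1) is solvable, and take $\xi$ in the unit cube with $P(\xi)\le-\theta$. Set $v=-s_*$, $x_{ij}=s_*\xi_i$ and $z_i=s_*(1-\xi_i)$. This point lies in $X$, and all $u_{ij}$ vanish. By Lemma 4.5,
$$F\le-\frac\theta Cs_*^4+(E+KC)s_*^5.$$
We have $(E+KC)s_*\le2KCs_*=Kh\theta/C\le\theta/(3C)$. Thus $F\le-\frac{2\theta}{3C}s_*^4\le-s_*^5$. ∎

The tiny numbers $\theta$ and $s_*$ occur only in the analysis. The reduction does not write them down.

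**Theorem 4.8.** *Let $\sigma$ satisfy (H).*

1. *$\mathrm{Reach}_1(\sigma)$ is $\exists\mathbb R$-hard on plain instances with an input box and the output specification $y<0$.*
2. *Suppose also that, for some $l\ge1$, $\sigma$ is $C^l$ on a half-line on which $\sigma^{(l)}$ has no zero and tends to $0$ at infinity. Then $\mathrm{Reach}_1(\sigma)$ is $\exists\mathbb R$-hard on plain instances with closed specifications.*

*Proof.* The first claim follows from Lemmas 4.7 and 3.5.

For the second, take a new variable $t$ and the $\sigma$-sum $\mathit{tail}(t)=\pm\Delta_1^l\sigma(t)$, with the sign of $\sigma^{(l)}$ on the half-line. By Lemma 3.6 it is positive, with infimum zero, on a smaller closed half-line $U$ with a rational endpoint. So $F+\mathit{tail}(t)\le0$ is solvable on $X\times U$ exactly if $F<0$ is solvable on $X$. ∎

**Corollary 4.9.** *For sigmoid, tanh, arctan, softsign, softplus, ELU, SiLU and GELU, Reach is $\exists\mathbb R$-hard with one hidden layer, one output, closed simple specifications, weights in $\{-c,0,d\}$ and zero biases. The same holds for every semialgebraic activation with a non-polynomial piece on an unbounded interval.*

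*Proof.* Each listed function is analytic and non-polynomial on $(-\infty,0)$. As $t\to-\infty$, its second derivative is eventually non-zero and tends to zero.

A semialgebraic piece on an unbounded interval has a convergent Puiseux expansion at infinity [13], so a sufficiently high derivative tends to zero. If the piece is not a polynomial, this derivative has only finitely many zeros. ∎

*Proof of Theorem 2.1.* For affine $\sigma$, an instance is a system of linear inequalities over a fixed number field, which can be solved in polynomial time [20]. The second item follows from Theorems 3.3 and 3.8.

For the third, membership in $\exists\mathbb R$ follows by writing down the formula for the graph of $\sigma$ at each hidden node. Hardness follows from Theorem 4.2 if $\deg\sigma$ is finite. Otherwise $\sigma$ has an analytic non-polynomial piece, and Theorem 4.8 applies. ∎

### 4.3. More outputs or a second layer

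The NP upper bound for $\mathrm{Reach}_k(\sigma)$ restricts both the depth and the number of outputs. Neither restriction can be dropped unless $\mathrm{NP}=\exists\mathbb R$.

**Theorem 4.10.** *Let $\sigma$ be semialgebraic with $2\le\deg\sigma\le\infty$. Then $\mathrm{Reach}(\sigma)$ is $\exists\mathbb R$-complete. Hardness holds on plain instances with an input box and a closed output specification, both for one hidden layer and for two hidden layers with one output.*

*Proof.* Membership is shown as above. For hardness, we construct $\sigma$-sums $F_j$ that have a common zero in a box exactly if (1) is solvable. If $\deg\sigma$ is finite, take the sums $F_{\pi_j}$ from Lemma 4.1.

Otherwise (H) holds. Choose a polynomially bounded $J$ with $2^{-2^J}\le s_*^5$. Extend $X$ by variables $t_1,\dots,t_J\in[0,h]$, put $t_0=h$ and require
$$\mathit{prod}_1(t_{i+1})-\mathit{sq}(t_i)=0\quad(0\le i<J),\qquad F+\mathit{prod}_1(t_J)=0.$$
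Since $C^2h\le\frac12$, we have $\mathit{prod}_1(0)=0\le\mathit{sq}(t_i)\le Ch^2\le\mathit{prod}_1(h)$. So the first $J$ equations have a solution by the intermediate value theorem. Every solution satisfies $0<t_{i+1}\le C^2t_i^2$, and therefore $0<\mathit{prod}_1(t_J)\le2^{-2^J}$. The function $F$ is continuous on $X$ and vanishes at the origin. By Lemma 4.7, the last equation can thus be met exactly if (1) is solvable.

Lemma 3.5 now gives the claim for one hidden layer. In both constructions, an inverse polynomial choice of $h$ makes all $|F_j|$ smaller than any prescribed positive constant on the box.

For two hidden layers, take an open interval $U$ on which $\sigma$ is $C^2$ and $\sigma''$ has no zero. The differences $\sigma(t)-\sigma(t')$ with rational $t,t'\in U$ take arbitrarily small non-zero values. Hence some $b'\in U$ is $g$ times a constant $\sigma$-sum.

Put $u_j=gqF_j$. Each of $b'$, $b'+u_j$ and $b'-\lambda u_j=b'-gpF_j$ is $g$ times a $\sigma$-sum. By the construction of Lemma 3.5, each can be the argument of a node in the second hidden layer. Copying these nodes in the same way, we obtain the single output $g\sum_j\Gamma_{u_j}\sigma(b')$. If the $|F_j|$ are small enough, Lemma 3.6 shows that it vanishes exactly if all $F_j$ do. ∎

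### 4.4. Cubic pieces and one output

The case left out of Theorem 2.1 is NP-hard by Theorem 3.8. The next result shows what placing it in either of the two classes would imply. Let SDP denote exact feasibility of rational linear matrix inequalities.

**Proposition 4.11.** *Let $\deg\sigma=3$, with rational coefficients and breakpoints. The problem of deciding $\sum_i\sqrt{a_i}\ge t$ for positive integers $a_i,t$ reduces to $\mathrm{Reach}_1(\sigma)$, and $\mathrm{Reach}_1(\sigma)\in\mathrm{NP}^{\mathrm{SDP}}$.*

*Proof.* For a rational $b$ inside a cubic piece and a small rational $h>0$, the differences $\Delta_{h\xi}^3\sigma(b)$ and $\Delta_{h\xi}\Delta_h^2\sigma(b)$ are non-zero rational multiples of $\xi^3$ and $\xi$ on $[0,1]$. So a network with rational weights computes $\sum_ia_i(3\xi_i-a_i\xi_i^3)/2$ on the unit cube. Its maximum is $\sum_i\sqrt{a_i}$.

For the upper bound, guess the piece or breakpoint at each hidden node. The valid inputs that fit the guess form a set $\Pi$ given by linear inequalities; we reject if it is empty. On $\Pi$ the output is a polynomial of degree at most three, and its image is an interval. The output specification also describes an interval, which we may assume non-empty. These intervals meet exactly if the upper and the lower output bound can each be satisfied separately. So it suffices to certify that $f\le0$, or $f<0$, is solvable on $\Pi$ for a polynomial $f$ of degree at most three.

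We reduce to the case that a minimum is attained. Let $\{x:Wx\le w\}$ be the closure of $\Pi$. Then $f<0$ is solvable on $\Pi$ exactly if the homogeneous polynomial $s^3f(x/s)$ is negative somewhere on the polytope $\{(x,s)\in[-1,1]^{n+1}:s\ge0,\ Wx\le sw\}$. If $f\le0$ is solvable but $f<0$ is not, then $f$ attains its minimum on $\Pi$ itself.

Guess the case and the inequalities that are tight at a minimiser, and eliminate these equations. The minimiser becomes an unconstrained local minimiser of a polynomial
$$f(y)=f_0+a^\top y+\tfrac12y^\top Ay+f_3(y),$$
where $A$ is symmetric and $f_3$ is a cubic form. We now use a semidefinite system due to Ahmadi and Zhang [21]. Write $H=\nabla^2f(y)=A+\sum_iy_iH_i$ and $v=-Ay-2a$, so that $2\nabla f(y)=Hy-v$. In the unknowns $y$ and $Y$, require
$$Y\succeq yy^\top,\qquad a_i+(Ay)_i+\tfrac12\langle H_i,Y\rangle=0\ \text{ for all }i,\qquad\begin{pmatrix}H&v\\v^\top&-\langle A,Y\rangle-2a^\top y\end{pmatrix}\succeq0.$$
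The first condition is a linear matrix inequality by the Schur complement. A local minimiser $y$ has $H\succeq0$ and $v=Hy$, so it satisfies the system with $Y=yy^\top$.

Conversely, take any solution and put $\Sigma=Y-yy^\top\succeq0$. The equations say that $2\partial_if(y)=-\langle H_i,\Sigma\rangle$. Hence the quadratic form of the block matrix at $(y,-1)$ equals $-\langle H,\Sigma\rangle\le0$. It is therefore zero, and $(y,-1)$ lies in the kernel. This gives $\nabla f(y)=0$, then $\langle H_i,\Sigma\rangle=0$ for all $i$, and finally $\langle A,\Sigma\rangle=0$. Euler's identity for $f_3$ now yields
$$f(y)=f_0+\tfrac23a^\top y+\tfrac16\langle A,Y\rangle.$$
The sign condition on $f(y)$ is thus linear in $(y,Y)$. Add it and the remaining inequalities on $y$ to the system. Express each strict inequality $\ell>0$ as $\left(\begin{smallmatrix}\ell&1\\1&u\end{smallmatrix}\right)\succeq0$ with a new variable $u$, and query the oracle. ∎

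So membership in NP would put the sum-of-square-roots problem in NP, and $\exists\mathbb R$-hardness would give $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{SDP}}$. To our knowledge, neither consequence has been established.

## 5. Conclusion and outlook

The NP-hardness found in [2] persists when its restrictions on depth, outputs, specifications and weights are imposed together, and it holds for every continuous non-affine activation. The matching upper bound depends on the activation. Assume $\mathrm{NP}\ne\exists\mathbb R$ and let $\sigma$ be semialgebraic. For unrestricted networks, Reach is then in NP exactly if $\sigma$ is piecewise linear. For one hidden layer and a fixed number $k\ge2$ of outputs, it is in NP exactly if $\sigma$ has degree at most two.

Three questions remain. The first is the exact complexity of the case in Section 4.4. The second is whether Theorem 4.8 holds with closed specifications and a bounded input box together. Our sum $F$ vanishes at the origin, and we needed a strict inequality, an unbounded input, many outputs or a second layer to exclude this trivial solution. The third concerns transcendental activations such as GELU, for which we have proved lower bounds only.
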